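# A Single-Exponential Algorithm for Two-Variable-per-Inequality Integer Programs with Bounded Ranges and Costs

Claude

*Autonomous unpublished manuscript*

**The *facility terminal cover* problem extends vertex cover by letting each vertex choose among many capacity levels. Hochbaum and Levin [Networks 53 (2009), 63–66] showed that the extra levels do not worsen the approximation ratio. We prove a counterpart for exact algorithms in a much wider setting. Consider an integer program with $n$ variables in $\{0,\ldots,U\}$ and $m$ inequalities of two variables each, whose objective is a sum of arbitrary univariate functions with values in $\{0,\ldots,W\}$. An inequality may be nonlinear, provided that it is monotone, in either direction, in each of its variables. We solve such a program, and count its solutions of every cost, in deterministic time $9^n\,\mathrm{poly}(n,m,U,W)$. For covering constraints the base drops to $5$. No convexity is assumed, and under the exponential time hypothesis the exponent cannot be $o(n)$. We also show that asymmetric facility terminal cover on simple graphs, with nondecreasing costs and at most $k$ positive capacities, is solvable in time $6.75^k$ times a polynomial in the input length. This improves the $k^k$ bound of Angel et al.**

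**Keywords:** exact algorithms; integer programming; two variables per inequality; vertex cover; parameterized complexity

## 1. INTRODUCTION

The input to the *asymmetric facility terminal cover* problem (AFTC) is a loopless multigraph $G=(V,E)$ in which every edge $e=[u,v]$ has two positive demands, $d_{eu}$ and $d_{ev}$. A *cover* gives each vertex a capacity $x_v\ge 0$ so that every edge has $x_u\ge d_{eu}$ or $x_v\ge d_{ev}$. We seek a cover of least cost $\sum_v f_v(x_v)$. When the two demands of each edge are equal and the costs are linear, this is the facility terminal cover problem (FTC) of Xu et al. [20].

With integer capacities, AFTC is a special case of the following program with two variables per inequality:

$$
\begin{array}{llll}
 & \min & \sum_{v\in V} f_v(x_v) & \\
\text{(IP2)} & \text{subject to} & g_i(x_{u_i},x_{v_i})\ge 0 & i=1,\ldots,m\\
 & & x_v\in\{0,1,\ldots,U\} & v\in V.
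\end{array}
$$

Here $u_i\neq v_i$, and each $g_i$ is nondecreasing or nonincreasing in each argument. We say accordingly that the variable occurs *positively* or *negatively*. Every linear inequality $ax_u+bx_v\ge c$ has this form. Each $f_v$ is an arbitrary function into $\{0,\ldots,W\}\cup\{\infty\}$, where $\infty$ marks a forbidden level. Costs and constraints are given by tables. The program is *covering* if all occurrences are positive.

Vertex cover is a covering program with $U=1$, and enumeration solves it in $2^n$ steps. For IP2 enumeration takes $(U+1)^n$ steps. Our question is whether the exponential part of the running time has to grow with the number of levels.

For approximation the analogous question is well understood. Hochbaum and Levin [7] obtained ratio 2 for FTC, and extended the set cover ratio to the multi-integer set cover problem. Linear IP2 with a nonnegative linear objective has a pseudo-polynomial 2-approximation [4, 8]. It is solvable by a minimum cut when the two coefficients of each inequality have opposite signs [9]. The ratio 2 is optimal already for vertex cover under the unique games conjecture [11], and a recent preprint [14] announces the same under $\mathrm P\ne\mathrm{NP}$.

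Less is known about exact algorithms. The rule of [7], which treats the largest uncovered demand first, solves FTC in $2^n$ steps: one endpoint receives exactly this demand and thereby covers all its remaining edges. The argument fails once the two ends of an edge have different demands. Angel et al. [2] studied simple graphs with $f_v(x)=x$ and at most $k$ positive capacities. Up to polynomial factors, their running times are $1.619^k$ for equal demands and $k^k$ for unequal demands.

For linear integer programs in general, Reis and Rothvoss [17] give a randomized algorithm with dependence $(\log n)^{O(n)}$ on the dimension. It is polynomial in $\log U$, but it requires convexity and does not count solutions. The closest technique for the nonconvex case is due to Chan [5], who integrates products of univariate functions over regions defined by monotone two-variable constraints in constant dimension. Eliminating a variable splits that computation according to the binding constraint, which leads to a bound of the form $n^{O(n)}$. Related systems with few variables and large ordered domains have been handled by twin-width methods [6]. To our knowledge no bound of the form $2^{O(n)}\mathrm{poly}(m,U,W)$ was known for IP2.

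We prove three results.

1. IP2 can be solved, and its solutions of each cost counted, in time $9^n\,\mathrm{poly}(n,m,U,W)$. The base is $5$ for covering programs.
2. For covering programs with finite nondecreasing costs that vanish at zero, a best solution with at most $k$ positive variables can be found in time $2^{O(k)}\mathrm{poly}(n,m,U,W)$.
3. On a simple graph, AFTC has at most $6.75^k$ minimal covers with at most $k$ positive capacities. They can be listed in time $6.75^k$ times a polynomial in the input length.

The first two bounds are polynomial in $U$ and $W$, not in their logarithms. All three algorithms use exponential space.

The main algorithm keeps the variables already processed in a single cluster, held together by tight constraints. It slides the cluster along a curve until it touches another variable, and then absorbs that variable. As in [5], and in the signed volume formula of Lawrence [12], a sum over an interval is written as a difference of two endpoint terms. The new point is that the curve can be chosen so that all branches of the computation stay within a family of only $2^{O(n)}U$ clusters. We bound this family by a nonlinear version of Balinski's signature argument for dual transportation polyhedra [3]; see also [16].

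Vectors are written in boldface, $n=|V|\geq 2$, and $U\ge1$. The symbol $[\mathcal E]$ is 1 if the statement $\mathcal E$ holds and 0 otherwise. The notation $\mathrm{poly}$ stands for a polynomial of absolutely bounded degree.

Section 2 gives a continuous formulation and counts the clusters. Section 3 presents the algorithm. Section 4 treats covers with few positive capacities.

## 2. FORMULATION AND A BOUND ON THE NUMBER OF CLUSTERS

We first put all constraints in covering form. Every variable $v$ has a *terminal* $v^+$, which represents $x_v$. If $v$ occurs negatively somewhere, it has a second terminal $v^-$, which represents $U-x_v$. The two terminals of a variable are *twins*. Let $n_2$ be the number of variables with two terminals, and let $n_1=n-n_2$.

Attach each constraint to the pair of terminals indicated by its signs. For terminals $p,q$ of different variables, let $R_{pq}\subseteq\{0,\ldots,U\}^2$ consist of the pairs of represented values that satisfy all constraints attached to $\{p,q\}$. This set is closed upward. It is the whole square if no constraint is attached.

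To exclude ties we shift the values slightly. Choose distinct primes $P_v>(U+3)^2$, $v\in V$, of size polynomial in $n$ and $U$. When $x_v=j$, the terminals of $v$ take the values

$$
\zeta_{v^+}(j)=j+\frac1{P_v},\qquad \zeta_{v^-}(j)=U-j-\frac1{P_v}.
$$

**Lemma 1.** *In polynomial time one can construct, for all distinct terminals $p,q$, strictly decreasing piecewise linear bijections $F_{pq}:\mathbb R\to\mathbb R$ with $F_{qp}=F_{pq}^{-1}$ and the following properties.*

1. *If $p,q$ belong to different variables $u,v$, then $x_u=i$, $x_v=j$ satisfy the constraints attached to $\{p,q\}$ if and only if $\zeta_q(j)\ge F_{pq}(\zeta_p(i))$.*
2. *If $p,q$ are twins, then $\zeta_q(j)=F_{pq}(\zeta_p(j))$ for every $j$.*
3. *If $p,q$ belong to different variables, no composition of these maps takes a value $\zeta_p(i)$ to a value $\zeta_q(j)$.*
4. *A composition of at most $2n$ maps takes $\zeta_p(i)$ to a rational number with $O(n\log(nU))$ bits.*

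**Proof.** For twins let $F_{pq}(s)=U-s$, which gives Property 2.

For any other pair fix an order $p,q$. Let $\beta(a)$ be the least $b$ with $(a,b)\in R_{pq}$, or $U+1$ if there is none. The function $\beta$ is nonincreasing. Put

$$
F_{pq}(a)=\beta(a)-\frac{a+1}{U+2},\qquad a=0,\ldots,U.
$$

Interpolate linearly, continue with slope $-1$ outside $[0,U]$, and let $F_{qp}$ be the inverse map.

For integers $a,b\in[0,U]$, the difference $b-F_{pq}(a)$ is at least $1/(U+2)$ if $(a,b)\in R_{pq}$, and at most $-1/(U+2)$ otherwise. The slopes of $F_{pq}$ have absolute value at most $U+2$. Shifting each of $a,b$ by less than $(U+3)^{-2}$ therefore changes the difference by less than $1/(U+3)$, so its sign is preserved. This proves Property 1 for the order $p,q$. The other order follows because $s'\ge F_{pq}(s)$ is equivalent to $s\ge F_{qp}(s')$.

Each slope of $F_{pq}$ is $-1$ or $-(i(U+2)+1)/(U+2)$ with $0\le i\le U+1$, and each intercept is a multiple of $1/(U+2)$. Consider any linear piece of any of our maps, inverses included. The prime $P_u$ divides neither the numerator nor the denominator of its slope, nor the denominator of its intercept. Hence the maps preserve the property that $P_u$ divides the reduced denominator of the argument. The terminal values of $u$ have this property, and those of other variables do not. This proves Property 3. Property 4 holds because all slopes and intercepts have $O(\log(U+1))$ bits. ∎

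We say that a real value $s$ at $p$ *fits* a value $s'$ at $q$ if $s'\ge F_{pq}(s)$. The pair is *tight* if equality holds. Both notions are symmetric.

Let $A,B$ be disjoint sets of terminals with $A\neq\emptyset$. A vector $\mathbf y\in\mathbb R^{A\cup B}$ is *rigid* for $(A,B)$ if

- $y_p$ fits $y_q$ for all $p\in A$ and $q\in B$, and
- the tight pairs in $A\times B$ form a connected graph on $A\cup B$.

Nothing is required of pairs inside $A$ or inside $B$.

**Lemma 2.** *Fix $(A,B)$, a terminal $r\in A\cup B$ and a number $s$. At most $2^{|A|+|B|}$ rigid vectors have $y_r=s$.*

**Proof.** Let $h=|A|+|B|$. The case $h=1$ is trivial, so assume $h\ge2$. For each rigid vector choose a spanning tree of tight pairs in $A\times B$, and record the degrees of the terminals of $A$. These are positive integers with sum $h-1$, so there are at most $\binom{h-2}{|A|-1}\le 2^h$ records. We show that the record determines the vector.

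Suppose that $\mathbf y\ne\mathbf y'$ have $y_r=y'_r=s$, and that their trees $T,T'$ have the same record. After exchanging the two vectors if necessary, the set

$$
S=\{p\in A: y'_p<y_p\}\cup\{q\in B: y'_q>y_q\}
$$

is nonempty. It does not contain $r$.

Let $[p,q]$ be an edge of $T$ with $p\in A\cap S$. Then $y'_q\ge F_{pq}(y'_p)>F_{pq}(y_p)=y_q$, so $q\in S$. These edges form a forest on $S$, and therefore

$$
\sum_{p\in A\cap S}\deg_T(p)\le |S|-1.
$$

Let $[p,q]$ be an edge of $T'$ with $p\in A\setminus S$. Then $y_q\ge F_{pq}(y_p)\ge F_{pq}(y'_p)=y'_q$, so $q\notin S$. These edges form a forest on the nonempty complement of $S$, and therefore

$$
\sum_{p\in A\setminus S}\deg_{T'}(p)\le h-|S|-1.
$$

The records agree, so the two left sides add up to $h-1$. The right sides add up to $h-2$, a contradiction. ∎

A *cluster* on a nonempty set $K\subseteq V$ is a triple $Y=(A,B,\mathbf y)$ such that

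- $A$ and $B$ partition the terminals of $K$, with $A\ne\emptyset$ and with twins on opposite sides,
- $\mathbf y$ is rigid for $(A,B)$, and
- $y_r=\zeta_r(j)$ for some terminal $r$ and some level $j$.

There are at most $2n(U+1)$ choices of $(r,j)$. It remains to sum the bound $2^{|A|+|B|}$ of Lemma 2 over all $(A,B)$. A variable with one terminal is absent or placed in one of two ways, and contributes a factor $1+2\cdot2=5$ to this sum. A variable with two terminals contributes $1+2\cdot4=9$. We obtain the following bound.

**Lemma 3.** *There are at most $2n(U+1)\,5^{n_1}9^{n_2}$ clusters.*

## 3. THE SLIDING ALGORITHM

We compute the polynomial

$$
Z(X)=\sum_{\mathbf x}X^{\sum_v f_v(x_v)},
$$

where $\mathbf x$ ranges over the assignments that satisfy all constraints, and $X^\infty=0$. Its coefficients count the feasible solutions of each cost.

The basic operation moves a rigid vector while keeping it rigid. The tree of tight pairs may change during the motion.

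**Lemma 4.** *For every vector $\mathbf y$ that is rigid for $(A,B)$ there is a curve $\boldsymbol\gamma:\mathbb R\to\mathbb R^{A\cup B}$ with $\boldsymbol\gamma(0)=\mathbf y$, all of whose points are rigid for $(A,B)$. Each coordinate $\gamma_p$ is a continuous bijection of $\mathbb R$, increasing for $p\in A$ and decreasing for $p\in B$.*

**Proof.** Order the terminals as $p_1,\ldots,p_h$ so that $p_1\in A$ and every later terminal is tight in $\mathbf y$ with an earlier terminal on the opposite side. Define

$$
\gamma_{p_1}(t)=y_{p_1}+t,\qquad
\gamma_{p_i}(t)=\max\bigl\{F_{p_\ell p_i}(\gamma_{p_\ell}(t)):\ \ell<i,\ p_\ell\text{ opposite to }p_i\bigr\}.
\tag{1}
$$

The maximum of finitely many increasing continuous bijections of $\mathbb R$ is again one, and likewise for decreasing bijections. The statement about the coordinates follows by induction.

By (1), each $\gamma_{p_i}(t)$ with $i>1$ fits all earlier opposite coordinates and is tight with one of them. Thus $\boldsymbol\gamma(t)$ is rigid. The coordinates of $\mathbf y$ satisfy the same recursion with $t=0$, so $\boldsymbol\gamma(0)=\mathbf y$. ∎

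Let $Y=(A,B,\mathbf y)$ be a cluster on $K\ne V$, and fix one curve (1) for it. A vector on $A\cup B$ *fits level $j$* of a variable $u\notin K$ if each of its coordinates fits $\zeta_q(j)$ for each terminal $q$ of $u$. Define

$$
L(u,j)=\max_{p\in A,\;q}\ \gamma_p^{-1}\bigl(F_{qp}(\zeta_q(j))\bigr),\qquad
H(u,j)=\min_{p\in B,\;q}\ \gamma_p^{-1}\bigl(F_{qp}(\zeta_q(j))\bigr).
$$

Here $q$ ranges over the terminals of $u$, and $H(u,j)=+\infty$ if $B=\emptyset$. The monotonicity in Lemma 4 gives

$$
\boldsymbol\gamma(t)\text{ fits level }j\text{ of }u
\quad\Longleftrightarrow\quad L(u,j)\le t\le H(u,j).
\tag{2}
$$

Each pair $(u,j)$ with $L(u,j)\le H(u,j)$ yields up to two *children* of $Y$.

- If $L(u,j)\le0$, the child $Y^L_{uj}$ has the vector $\boldsymbol\gamma(L(u,j))$, extended by the values $\zeta_q(j)$. A terminal of $u$ attaining the maximum in $L(u,j)$ joins $B$. Its twin, if there is one, joins $A$.
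- If $H(u,j)<0$, the child $Y^H_{uj}$ has the vector $\boldsymbol\gamma(H(u,j))$, extended by the same values. A terminal of $u$ attaining the minimum in $H(u,j)$ joins $A$. Its twin, if there is one, joins $B$.

Each child is a cluster on $K\cup\{u\}$. Indeed, the old coordinates are rigid by Lemma 4, and they fit the new ones by (2). The chosen terminal of $u$ is tight with an old terminal on the opposite side, and also with its twin. Its value is $\zeta_q(j)$, as the last condition on a cluster requires.

The sliding algorithm:

**Step 0:** {initialize} Construct the maps of Lemma 1 and choose a variable $v_1$. For $j=0,\ldots,U$, let $Y_j$ be the cluster on $\{v_1\}$ with $A=\{v_1^+\}$ and terminal values $\zeta_q(j)$. Set $\mathcal C_1=\{Y_0,\ldots,Y_U\}$.

**Step 1:** {generate} For $i=1,\ldots,n-1$, let $\mathcal C_{i+1}$ consist of the children of the clusters in $\mathcal C_i$, with duplicates removed.

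**Step 2:** {evaluate} Set $\Phi(Y)=1$ for $Y\in\mathcal C_n$. For $i=n-1,\ldots,1$ and each cluster $Y\in\mathcal C_i$, on the set $K$ say, compute

$$
\Phi(Y)=\sum_{u\notin K}\ \sum_{j=0}^U X^{f_u(j)}\Bigl(\Phi(Y^L_{uj})-\Phi(Y^H_{uj})\Bigr).
\tag{3}
$$

A child that does not exist contributes zero.

**Step 3:** {output} Return $\sum_{j=0}^U X^{f_{v_1}(j)}\,\Phi(Y_j)$.

**Lemma 5.** *The sliding algorithm runs in time $5^{n_1}9^{n_2}\,\mathrm{poly}(n,m,U,W)$.*

**Proof.** By Lemma 3 it suffices to spend polynomial time on each cluster. Every coordinate of a cluster is obtained from some $\zeta_r(j)$ along a path of tight pairs. By Lemma 1 it has $O(n\log(nU))$ bits, however the cluster was generated. Clusters can thus be stored exactly, and duplicates can be removed by sorting.

To construct the children we need the numbers $t=\gamma_p^{-1}(F_{qp}(\zeta_q(j)))$. Since $\boldsymbol\gamma(t)$ is rigid, $\gamma_{p_1}(t)$ is the image of $\zeta_q(j)$ under at most $2n$ maps. Hence $t=\gamma_{p_1}(t)-y_{p_1}$ is a rational number with $O(n\log(nU))$ bits. We can compare $t$ with any given rational by evaluating (1) there. Binary search for rationals [15] therefore finds $t$ exactly in polynomial time.

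Finally, (3) has at most $2n(U+1)$ terms. All computed polynomials have degree at most $nW$ and integer coefficients of absolute value at most $(2n(U+1))^n$. ∎

**Lemma 6.** *The sliding algorithm returns $Z(X)$.*

**Proof.** Let $Y=(A,B,\mathbf y)$ be a generated cluster on $K$. Call an assignment $\mathbf x$ to $V\setminus K$ *valid* if it satisfies the constraints with both variables outside $K$. A vector fits $\mathbf x$ if it fits level $x_u$ of every $u\notin K$. We prove by induction on $|V\setminus K|$ that

$$
\Phi(Y)=\sum_{\mathbf x\text{ valid}}[\mathbf y\text{ fits }\mathbf x]\prod_{u\notin K}X^{f_u(x_u)}.
\tag{4}
$$

Applied to the clusters $Y_j$, this proves the lemma by Property 1 of Lemma 1.

Both sides equal 1 when $K=V$. Otherwise fix a valid $\mathbf x$, and write

$$
L_u=L(u,x_u),\quad H_u=H(u,x_u),\quad L=\max_{u\notin K}L_u,\quad H=\min_{u\notin K}H_u.
$$

By (2), $\boldsymbol\gamma(t)$ fits $\mathbf x$ exactly when $L\le t\le H$. In particular,

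$$
[\mathbf y\text{ fits }\mathbf x]=[L\le0\le H]=[L\le H]\,[L\le0]-[L\le H]\,[H<0].
\tag{5}
$$

The numbers $L_u$ are pairwise distinct. To see this, suppose that $L_u=L_{u'}=t$ with $u\ne u'$. Then a terminal value of $u$ and a terminal value of $u'$ are each tight with a coordinate of the rigid vector $\boldsymbol\gamma(t)$. A path of tight pairs joins these two values, contrary to Property 3 of Lemma 1. For the same reason the numbers $H_u$ are distinct when $B\ne\emptyset$.

Since $L_u\le L$, the vector $\boldsymbol\gamma(L_u)$ fits $\mathbf x$ exactly when $L_u=L\le H$. This happens for one $u$ if $L\le H$, and for none otherwise. The same holds for $\boldsymbol\gamma(H_u)$. Thus (5) becomes

$$
[\mathbf y\text{ fits }\mathbf x]
=\sum_{u\notin K}[L_u\le0]\,[\boldsymbol\gamma(L_u)\text{ fits }\mathbf x]
-\sum_{u\notin K}[H_u<0]\,[\boldsymbol\gamma(H_u)\text{ fits }\mathbf x],
\tag{6}
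$$

where the second sum is omitted if $B=\emptyset$.

Multiply (6) by $\prod_{u\notin K}X^{f_u(x_u)}$ and sum over all valid $\mathbf x$. In the first sum, collect the terms with a given $u$ and a given level $x_u=j$. They vanish unless $L(u,j)\le0$ and $\boldsymbol\gamma(L(u,j))$ fits level $j$ of $u$. By (2), this is exactly the condition that $Y^L_{uj}$ exists.

When it exists, the sum runs over the assignments to $V\setminus(K\cup\{u\})$ that satisfy their own constraints, fit $\boldsymbol\gamma(L(u,j))$, and satisfy their constraints with $x_u=j$. By Property 1 of Lemma 1, the last two requirements together say that the assignment fits the vector of $Y^L_{uj}$. By induction the collected terms equal $X^{f_u(j)}\Phi(Y^L_{uj})$.

The second sum gives $X^{f_u(j)}\Phi(Y^H_{uj})$ in the same way. The right side of (4) therefore equals the right side of (3). ∎

The lowest nonzero term of $Z(X)$ gives the optimal cost, and $Z=0$ means that the program is infeasible. An optimal solution is recovered with at most $n(U+1)$ further runs, fixing the variables one at a time by forbidding levels. Lemmas 5 and 6 now give our main result.

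**Theorem 1.** *Consider an instance of* IP2 *with $n$ variables in $\{0,\ldots,U\}$, with $m$ two-variable constraints that are monotone in each variable, and with separable costs whose finite values lie in $\{0,\ldots,W\}$. A deterministic algorithm counts the feasible solutions of each cost, and finds an optimal solution if one exists, in time $9^n\,\mathrm{poly}(n,m,U,W)$. For covering programs the time is $5^n\,\mathrm{poly}(n,m,U,W)$.*

For arbitrary nonnegative rational costs, standard rounding gives a $(1+\varepsilon)$-approximation with $W$ replaced by $n/\varepsilon$. Guess the largest cost term $b$ of an optimal solution and forbid all more expensive levels. If $b>0$, round the remaining costs down to multiples of $\varepsilon b/n$. The total error is at most $\varepsilon b$.

Standard reductions show the limits of Theorem 1. Since it includes vertex cover, a bound of $2^{o(n)}\mathrm{poly}(m,U,W)$ would contradict the exponential time hypothesis [10].

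With three variables per inequality, even a bound of $\varphi(n)\,\mathrm{poly}(m,U,W)$ for a computable $\varphi$ would imply $\mathrm{FPT}=\mathrm W[1]$. To encode $k$-clique in a graph on $\{0,\ldots,N-1\}$, take variables $x_1,\ldots,x_k<N$ and $z_{ij}=Nx_i+x_j$ for $i<j$. Give $z_{ij}$ cost zero if it encodes an edge, and cost one otherwise. Dropping monotonicity has the same consequence, because adjacency is then itself a two-variable constraint.

## 4. COVERS WITH FEW POSITIVE CAPACITIES

We next replace the number of variables by a bound $k$ on the size of the *support*, the set of positive variables. Consider a covering program with finite nondecreasing costs and $f_v(0)=0$. A pair $(i,j)$ forbidden for $(x_u,x_v)$ can be written as an edge $[u,v]$ with demands $i+1$ and $j+1$. The program is thus an AFTC instance with capacities at most $U$.

The support of a solution contains a minimal vertex cover $C$ of this multigraph. Branching on edges lists all minimal vertex covers of size at most $k$ in $2^k$ steps, each of polynomial time. Fix one, and put $I=V\setminus C$ and $h=k-|C|$. If $h=0$, we set the variables of $I$ to zero and apply Theorem 1. If $|I|\le h$, we apply Theorem 1 directly.

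Otherwise we use color coding [1]. By [13], in time $2^{O(h)}\mathrm{poly}(n)$ one can list maps $\chi:I\to\{1,\ldots,h\}$ such that every subset of at most $h$ elements is mapped injectively by one of them.

For each $\chi$, form a covering program with variables $x_v\in\{0,\ldots,U\}$ for $v\in C$ and $z_1,\ldots,z_h\in\{0,\ldots,W\}$. Its objective is $\sum_{v\in C}f_v(x_v)+\sum_i z_i$. It retains the edges inside $C$ and has two further kinds of constraints.

1. For each edge $e=[v,u]$ with $v\in C$ and $u\in I$, require $x_v\ge d_{ev}$ or $z_{\chi(u)}\ge f_u(d_{eu})$. Here $f_u(U+1)$ is read as $W+1$.
2. For any two such edges $e=[v,u]$ and $e'=[v',u']$ with $u\ne u'$ and $\chi(u)=\chi(u')$, require $x_v\ge d_{ev}$ or $x_{v'}\ge d_{e'v'}$.

Unequal ranges, and constraints with $v=v'$, are expressed by forbidding levels.

Given a solution of this program, give each $u\in I$ the least capacity that covers its remaining edges. By the second kind of constraint, at most one vertex of each color is positive. By the first kind, its capacity is at most $U$ and its cost is at most $z_{\chi(u)}$. We obtain a cover of no greater cost with support of size at most $k$.

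Conversely, take a cover whose support contains $C$ and on whose remaining support $\chi$ is injective. Let $z_i$ be the cost of its positive vertex of color $i$, or zero if there is none. This satisfies the new program at the same cost. Each new program has $k$ variables, so Theorem 1 gives the following.

**Theorem 2.** *For a covering instance of* IP2 *with nondecreasing costs $f_v:\{0,\ldots,U\}\to\{0,\ldots,W\}$ and $f_v(0)=0$, a cheapest solution with at most $k$ positive variables can be found in time $2^{O(k)}\,\mathrm{poly}(n,m,U,W)$.*

On simple graphs we can also remove the dependence on the magnitudes of demands and costs. A cover is *minimal* if no capacity can be lowered. With parallel edges, two vertices may already have arbitrarily many minimal covers. Without them, we count minimal covers by deleting and reinserting a vertex, as Santos and Seidel [18] count triangulations. Let $N_k(G)$ be the number of minimal covers with support of size at most $k$.

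**Lemma 7.** *If $G$ is simple and $C\subseteq V$ is nonempty, then*

$$
N_k(G)\le\Bigl(1+\frac{2k}{|C|}\Bigr)\max_{v\in C}N_k(G-v).
$$

**Proof.** Write $d(u,v)$ for the demand of the edge $[u,v]$ at $u$. Let $\mathbf x$ be a cover counted by $N_k(G)$. By minimality, for each $u$ with $x_u>0$ we can fix a neighbor $\pi(u)$ such that

$$
x_u=d(u,\pi(u))\quad\text{and}\quad x_{\pi(u)}<d(\pi(u),u).
$$

Fix $v$, and lower the restriction of $\mathbf x$ to $G-v$ to a minimal cover $\mathbf x'$ of $G-v$. Only vertices $u$ with $\pi(u)=v$ can have been lowered, because any other positive vertex still has to cover its edge $[u,\pi(u)]$.

The pair $(\mathbf x',x_v)$ determines $\mathbf x$. Indeed, start from $\mathbf x'$ and raise each neighbor of $v$ just enough to cover the edges that $x_v$ does not cover. The result is a cover bounded above by $\mathbf x$, so it equals $\mathbf x$.

List in nonincreasing order the demands $d(v,u)$ of the neighbors $u$ with $x'_u<d(u,v)$, and append a zero. This list depends only on $\mathbf x'$. It contains $x_v$, since either $x_v=0$ or $\pi(v)$ is one of these neighbors. Let $i_v(\mathbf x)$ be the number of entries greater than $x_v$. Then $(\mathbf x',i_v(\mathbf x))$ determines $x_v$, and hence $\mathbf x$.

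An entry greater than $x_v$ belongs to a neighbor $u$ with $x_u\ge d(u,v)>x'_u$, so $\pi(u)=v$. As $G$ is simple, different entries belong to different neighbors. Therefore $i_v(\mathbf x)\le|\pi^{-1}(v)|$, and

$$
\sum_{v\in C}i_v(\mathbf x)\le k.
\tag{7}
$$

Let $N=N_k(G)$, which we may assume positive, and let $M=\max_{v\in C}N_k(G-v)$. For fixed $v$, group the covers $\mathbf x$ by $\mathbf x'$. There are at most $M$ groups. In a group of size $g$ the numbers $i_v(\mathbf x)$ are distinct nonnegative integers, so their sum is at least $g(g-1)/2$. By convexity,

$$
\sum_{\mathbf x}i_v(\mathbf x)\ge\frac N2\Bigl(\frac NM-1\Bigr).
$$

Summing over $v\in C$ and using (7) gives $|C|\,(N/M-1)\le2k$. ∎

If $N_k(G)>0$, then $G$ has a vertex cover $C$ of size $\tau\le k$. For $v\in C$, the set $C\setminus\{v\}$ is a vertex cover of $G-v$. An edgeless graph has one minimal cover, so induction on $\tau$ gives

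$$
N_k(G)\le\prod_{i=1}^{\tau}\Bigl(1+\frac{2k}{i}\Bigr)=\binom{2k+\tau}{\tau}\le\binom{3k}{k}\le\Bigl(\frac{27}{4}\Bigr)^k.
$$

To list these covers, insert the vertices one at a time, as is done for maximal independent sets in [19]. When $v$ is inserted, combine each cover on the current list with each choice of $x_v$ among zero and the demands at $v$, and raise the neighbors as needed. Discard duplicates, covers that are not minimal, and covers with more than $k$ positive capacities. The proof of Lemma 7 shows that no required cover is missed, and the bound above applies to every intermediate graph. With nondecreasing costs, some optimal cover is minimal. This proves our last theorem.

**Theorem 3.** *An instance of* AFTC *on a simple graph with rational demands has at most $6.75^k$ minimal covers with at most $k$ positive capacities. They can be listed in time $6.75^k$ times a polynomial in the input length. Within the same bound one can find a cheapest cover with at most $k$ positive capacities, for any nondecreasing costs computable in polynomial time.*
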